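# The worst-case error of Wasserstein Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far an $n\times n$ covariance matrix can be, in the Wasserstein metric, from all sums of a diagonal covariance and a covariance of rank $r$. The error is the squared distance divided by the trace. Its largest value is determined within a factor of two for all $n$ and $r$, also when the rank of the given matrix is restricted. For unrestricted rank we find the sharp constants at both ends of the range of $r$. The largest error is $1-(2+o(1))\sqrt{r/n}$ when $r\ge1$ and $r/n\to0$. It is $(1+o(1))\,m(m-1)/(2n^2)$ when $m=n-r\ge2$ and $m/n\to0$, whereas truncating the spectrum guarantees only $m/n$. A deflation procedure achieves the quadratic bound. In contrast, for $1\le r\le n-3$, the alternating descent of Ning and Georgiou, started from the truncated spectrum, stays above $(m-2)/(4n)$ on an open set of covariances.

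**Keywords**

Factor analysis, optimal transport, Frisch scheme, extremal covariances

## 1 Introduction

Let $\Sigma$ be the covariance of a centered Gaussian vector with $n$ entries. A model with $r$ factors represents the vector as a signal of rank at most $r$ plus independent noise with independent entries. The signal then obeys

$$m=n-r$$

linear relations. Ning and Georgiou [9] proposed to fit such a model in the Wasserstein metric $d$, that is, to compute

$$J_r(\Sigma):=\min\left\{d^2(\Sigma,\hat\Sigma+D)\mid \hat\Sigma\ge0,\ \mathrm{rank}(\hat\Sigma)\le r,\ D\ge0\text{ diagonal}\right\}. \tag{1.1}$$

One motivation is that (1.1) remains meaningful for the singular sample covariance of $N<n$ observations. Terada [13] showed that (1.1) is also the criterion of matrix decomposition factor analysis [1].

We study what can be guaranteed about this fit for arbitrary data. Define

$$\omega_N(n,r):=\max\left\{J_r(\Sigma)\mid \Sigma\ge0,\ \mathrm{tr}(\Sigma)=1,\ \mathrm{rank}(\Sigma)\le N\right\},\qquad \omega(n,r):=\omega_n(n,r).$$

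The classical theory concerns exact fit. One linear relation can always be obtained, so $\omega(n,n-1)=0$. By Ledermann's parameter count [8], almost no $\Sigma$ is fitted exactly when $m(m+1)/2>n$. By Reiersøl's theorem [11], even $m=2$ is impossible when all entries of $\Sigma^{-1}$ are positive (see also [5, 10, 4]). Thus $\omega(n,r)>0$ for $m\ge2$, but these results do not give its size. The solution of the case $D=0$ in [9, Proposition 2] gives $\omega(n,r)\le m/n$. Extremal questions without the diagonal summand are studied for unitarily invariant norms in [7]. For $r=0$ and unit trace, (1.1) is the geometric measure of coherence [12], whose maximum is known to be $1-1/n$. We know of no earlier determination of the order of $\omega(n,r)$.

We show that, for $m\ge2$, this order is $(m/n)^2$, and that

$$\omega(n,r)=\begin{cases}1-(2+o(1))\sqrt{r/n} & \text{as } r/n\to0,\ r\ge1,\\[4pt] (1+o(1))\,\dfrac{m(m-1)}{2n^2} & \text{as } m/n\to0,\ m\ge2.\end{cases} \tag{1.2}$$

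When $r/n$ tends to a limit strictly between 0 and 1, our bounds differ by a factor of at most two and the exact constant remains open. After rewriting (1.1) in terms of matrix factors (Section 2), we give two explicit approximations (Section 3) and covariances which show that they cannot be improved in the respective limits (Section 4). We then show that the algorithm of [9] does not attain the quadratic order (Section 5).

## 2 Optimal transport

The Wasserstein distance between centered Gaussian laws with covariances $A,B$ is given by

$$d^2(A,B)=\mathrm{tr}\left(A+B-2(B^{\frac12}AB^{\frac12})^{\frac12}\right).$$

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. If $B=YY'$ with $Y\in\mathbb R^{n\times p}$ and $p\ge n$, then

$$d(A,B)=\min\left\{\|X-Y\|\mid X\in\mathbb R^{n\times p},\ XX'=A\right\} \tag{2.3}$$

(see [3]). Indeed, the admissible $X$ differ by orthogonal right factors, and maximizing $\mathrm{tr}(Y'X)$ over these gives $\mathrm{tr}((Y'AY)^{\frac12})$. Appending zero columns shows that $d(XX',YY')\le\|X-Y\|$ for every $p$. Placing optimal factors side by side gives

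$$d^2(A_1+A_2,B_1+B_2)\le d^2(A_1,B_1)+d^2(A_2,B_2). \tag{2.4}$$

Since $\sqrt{J_r}$ is the distance to a fixed set, $J_r$ is continuous.

LEMMA 2.1. *For $\Sigma\ge0$ and $F\in\mathbb R^{n\times r}$,*

$$\min_{D}d^2(\Sigma,FF'+D)=\min_{G}\left\{\|F-G\|^2+J_0(\Sigma-GG')\mid GG'\le\Sigma\right\}, \tag{2.5}$$

*where $D\ge0$ is diagonal and $G\in\mathbb R^{n\times r}$. Consequently, with $Z\in\mathbb R^{n\times n}$,*

$$J_r(\Sigma)=\min_{Z,G,\Delta}\left\{\|Z-\Delta\|^2\mid \Sigma=ZZ'+GG',\ \Delta\ge0\text{ diagonal}\right\}. \tag{2.6}$$

*Proof.* The inequality "$\le$" in (2.5) follows from (2.4). For the converse, apply (2.3) with $Y=[D^{\frac12}\ F]$ and write the minimizer as $X=[Z\ G]$. Then

$$d^2(\Sigma,FF'+D)=\|G-F\|^2+\|Z-D^{\frac12}\|^2\ge\|G-F\|^2+J_0(\Sigma-GG').$$

To obtain (2.6), minimize (2.5) over $F$ and use (2.3) with $Y=\Delta$. □

## 3 Factor analysis

For $r<N\le n$, let

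$$L_N:=\max_{k=r+1,\dots,N}\left(1-\frac rk\right)\left(1-\frac kn\right).$$

THEOREM 1. *Let $0\le r\le n-2$ and $m=n-r$.*

i) *For $r<N\le n$,*
$$L_N\le\omega_N(n,r)\le\min\left\{2,\frac nm\right\}L_N.$$

ii) *We have*
$$\frac{m(m-1)}{4n^2}\le\omega(n,r)\le\min\left\{\frac{m(m-1)}{n^2},\ \frac{m(m-1)}{2n(r+1)}\right\},$$
*and the upper bound is attained for $r=0$ and for $r=n-2$.*

iii) *If $r\ge1$ and $\rho=r/n$, then*
$$\frac{2\sqrt\rho}{1+\sqrt\rho}\le1-\omega(n,r)\le2\sqrt\rho.$$

iv) *If $K>100$ is an integer and $m/n\le K^{-24K}$, then*
$$\omega(n,r)\ge\left(1-\frac{100}K\right)\frac{m(m-1)}{2n^2}.$$

Parts ii)–iv) imply (1.2), whether $m$ is fixed or grows with $n$. The rate in iv) is slow, and we do not claim that it is optimal. We treat the upper bounds first. The proof is completed at the end of Section 4.

### 3.1 Approximation with equal noise variances

When the factors are few, it suffices to take $D$ proportional to the identity, as in probabilistic principal component analysis [14].

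PROPOSITION 1. *Let $r<N\le n$. Let $\Sigma=\sum_i s_i^2v_iv_i'$ have rank at most $N$, with $s_1\ge\dots\ge s_n\ge0$ and orthonormal $v_i$. Let $\bar s$ be the mean of $s_{r+1},\dots,s_n$. Then $D=\bar s^2I$ and $\hat\Sigma=\sum_{i\le r}(s_i^2-\bar s^2)v_iv_i'$ satisfy*

$$d^2(\Sigma,\hat\Sigma+D)\le\frac nm\,L_N\,\mathrm{tr}(\Sigma).$$

*Proof.* The two covariances commute, so the left side equals $\sum_{i>r}(s_i-\bar s)^2$. This vanishes if $s_{r+1}=0$. Otherwise, scale so that $s_{r+1}=1$. Then $\mathrm{tr}(\Sigma)\ge r+\sum_{i>r}s_i^2$.

Put $t=nL_N/m$ and note that $t\le1-1/m$. It suffices to show that

$$(1-t)\sum_{i=r+1}^Ns_i^2-\frac1m\Big(\sum_{i=r+1}^Ns_i\Big)^2-rt\le0$$

on the cube $[0,1]^{N-r}$. The left side is convex in each variable separately, so its maximum occurs at a vertex. At a vertex with $k-r$ ones it equals $(k-r)(n-k)/m-kt\le0$. □

### 3.2 Approximation by deflation

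When the factors are many, we lower the rank one unit at a time and approximate each removed term by noise in a single variable. Define

$$w_r=0,\qquad w_k=w_{k-1}+\frac1k\Big(1-\frac kn-w_{k-1}\Big)_+\quad(r<k\le n), \tag{3.7}$$

where $a_+=\max\{a,0\}$. Without the positive part, the solution of this recursion is

$$u_k=\frac1k\sum_{i=r+1}^k\Big(1-\frac in\Big)=\frac{j}{kn}\Big(m-\frac{j+1}2\Big),\qquad j=k-r. \tag{3.8}$$

Once the bracket in (3.7) is nonpositive, it stays so. Hence $w_k\le\max\{u_{r+1},\dots,u_k\}<1$.

Start with $R=\Sigma$ and $D=0$. While $k=\mathrm{rank}(R)$ exceeds $r$:

i) write $R=XX'$ with $X\in\mathbb R^{n\times k}$, and let $x_1',\dots,x_n'$ be the rows of $X$;

ii) choose an index $i$ and a unit vector $v$ which minimize $v'\big((1-w_{k-1})X'X-x_ix_i'\big)v$;

iii) with $y=Xv$, replace $R$ by $R-yy'$ and add $y_i^2$ to $[D]_{ii}$.

At the end, set $\hat\Sigma=R$. Since $R-yy'=X(I-vv')X'$ is nonnegative of rank $k-1$, there are at most $m$ rounds. Each requires one factorization and $n$ symmetric eigenvalue problems.

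PROPOSITION 2. *If $\Sigma\ge0$ has rank $k\ge r$, the output of the deflation satisfies*

$$d^2(\Sigma,\hat\Sigma+D)\le w_k\,\mathrm{tr}(\Sigma).$$

The proof finds a good index by averaging a resolvent, an idea taken from the barrier method of [2].

*Proof.* We use induction on $k$, the case $k=r$ being trivial. Consider the first round. Put $s=1-w_{k-1}>0$ and $S=X'X=\sum_ix_ix_i'$, and let $\mu$ be the minimal value in step ii). By (2.4) and the induction hypothesis,

$$\begin{aligned}d^2(\Sigma,\hat\Sigma+D)&\le w_{k-1}\big(\mathrm{tr}(\Sigma)-\|y\|^2\big)+\|y\|^2-y_i^2\\&=w_{k-1}\mathrm{tr}(\Sigma)+\mu.\end{aligned}$$

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $S$, with mean $\bar\lambda=\mathrm{tr}(\Sigma)/k$. By (3.7), it remains to show that $\mu\le\bar\lambda(s-k/n)_+$.

We may assume $\mu>0$. For $0<\nu<\mu$ and every $i$, we have $sS-\nu I>x_ix_i'$, and therefore $x_i'(sS-\nu I)^{-1}x_i<1$. Summing over $i$ gives

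$$n>\sum_{a=1}^k\frac{\lambda_a}{s\lambda_a-\nu}\ge\frac{k\bar\lambda}{s\bar\lambda-\nu},$$

because $\lambda/(s\lambda-\nu)$ is convex for $\lambda>\nu/s$. Thus $\nu<\bar\lambda(s-k/n)$, and we let $\nu$ increase to $\mu$. □

## 4 Extremal covariances

### 4.1 Projections with constant diagonal

Call an orthogonal projection *flat* if its diagonal entries are equal. Flat projections of every size and rank exist, by the Schur–Horn theorem [6].

Let $P$ be flat, of size $n$ and rank $k$, and let $Z$ be square with $Z=PZ$. Each column of $P$ has squared length $k/n$. By the Cauchy–Schwarz inequality, $[Z]_{ii}^2$ is at most $k/n$ times the squared length of the $i$-th column of $Z$. Hence

$$\|Z-\Delta\|^2\ge\Big(1-\frac kn\Big)\|Z\|^2\quad\text{for every diagonal }\Delta. \tag{4.9}$$

PROPOSITION 3. *A flat projection $P$ of size $n$ and rank $k>r$ satisfies*

$$J_r(P)\ge\Big(1-\frac rk\Big)\Big(1-\frac kn\Big)\mathrm{tr}(P).$$

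*Proof.* If $P=ZZ'+GG'$ as in (2.6), then $Z=PZ$ and $\|G\|^2\le r$. Thus $\|Z\|^2\ge k-r$, and (4.9) applies. □

For $1\ll m\ll n$, this gives only half of the value in (1.2). To recover the other half, we replace the kernel of $P$ by small eigenvalues on many different scales.

### 4.2 Covariances with a graded spectrum

Let $m\ge2$, let $K>100$ be an integer, and assume that

$$\delta:=m/n\le\eta^{6K},\qquad\text{where }\eta:=K^{-4}.$$

Take $m$ columns of a Hadamard matrix whose order $q$ is a power of two with $m\le q<2m$. Repeat the rows periodically until there are $n$ of them, and divide by $\sqrt n$. The resulting $V\in\mathbb R^{n\times m}$ has entries $\pm n^{-\frac12}$ and satisfies

$$V'V\le\lceil n/q\rceil\frac qn\,I\le(1+2\delta)I. \tag{4.10}$$

Split $V=[V_1\ \cdots\ V_K]$ into blocks with $c_1\ge\dots\ge c_K$ columns, where $c_1-c_K\le1$. Blocks may be empty. Put $t_k=c_1+\dots+c_k$. For every diagonal $A$,

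$$\|V_k'A\|^2=\frac{c_k}n\|A\|^2. \tag{4.11}$$

PROPOSITION 4. *Under these assumptions, the covariance*

$$\Sigma=\Big(I+\sum_{k=1}^Kh_kV_kV_k'\Big)^{-1},\qquad h_k=\frac{\eta^{2k-2}}\delta,$$

*satisfies $\mathrm{tr}(\Sigma)\le n$ and*

$$J_r(\Sigma)\ge\Big(1-\frac{100}K\Big)\frac{m(m-1)}{2n}.$$

The mechanism is as follows. For each $k$, a good factor $Z$ in (2.6) needs roughly $m-t_k$ columns which are close to coordinate vectors and yet almost orthogonal to $V_k$. By (4.11), each such column costs $c_k/n$. These costs add up to nearly $\binom m2/n$.

*Proof.* The trace bound follows from $\Sigma\le I$. Let $Z,G,\Delta$ be optimal in (2.6), and put $E=Z-\Delta$. We may assume $\|E\|^2\le m\delta$, since otherwise there is nothing to prove.

Since $Z$ is square, $Q:=I-Z'\Sigma^{-1}Z$ has the same eigenvalues as $\Sigma^{-\frac12}GG'\Sigma^{-\frac12}$. Thus

$$I-Z'Z=Q+\sum_{k=1}^Kh_kZ'V_kV_k'Z,\qquad Q\ge0,\quad\mathrm{rank}(Q)\le r. \tag{4.12}$$

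In particular, $\|Z\|_{\rm op}\le1$ and $\|V_k'Z\|_{\rm op}\le h_k^{-\frac12}$.

*Step 1: the size of $Z$.* By (4.10) and (4.11),

$$\sqrt{c_1/n}\,\|\Delta\|\le\|V_1'Z\|+\|V_1'E\|\le\sqrt{c_1\delta}+\sqrt{2m\delta}.$$

As $c_1\ge m/K$, this gives $\|\Delta\|\le3\sqrt{Km}$. Using $Z=\Delta+E$ and $\|V'\Delta\|=\sqrt\delta\,\|\Delta\|$, we obtain

$$\|Z\|\le4\sqrt{Km},\qquad\|V'Z\|\le4\sqrt{Km\delta}. \tag{4.13}$$

*Step 2: singular values close to one.* Fix $k$, and put $\theta=\eta^{2k-1}$ and $S=(Z'Z)^{\frac12}$. In (4.12), the sum of $Q$ and the first $k$ terms has rank at most $r+t_k$. By (4.13), the sum of the remaining terms has trace at most

$$\eta^{2k}\delta^{-1}\|V'Z\|^2\le16K\eta m\,\theta.$$

That sum therefore has at most $16K\eta m$ eigenvalues above $\theta$. It follows that $I-S^2$ has at least $m-t_k-16K\eta m$ eigenvalues not exceeding $\theta$. The corresponding eigenvalues of $S$ are at least $1-\theta$.

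Let $\phi$ be the even continuous function which is 0 on $[0,1-2\theta]$, is 1 on $[1-\theta,\infty)$, and is linear in between. The count above gives the first of the following inequalities, and $\phi(s)\le2|s|$ gives the second:

$$\sqrt{m-t_k}-4\sqrt{K\eta m}\le\|\phi(S)\|\le8\sqrt{Km}. \tag{4.14}$$

*Step 3: passing from $S$ to $\Delta$.* For symmetric $A,B$ with orthonormal eigenvectors $f_i,g_j$ and eigenvalues $a_i,b_j$,

$$\|\phi(A)-\phi(B)\|^2=\sum_{i,j}\big(\phi(a_i)-\phi(b_j)\big)^2(f_i'g_j)^2\le\theta^{-2}\|A-B\|^2.$$

Apply this to $A=\begin{bmatrix}0&Z\\Z'&0\end{bmatrix}$ and $B=\begin{bmatrix}0&\Delta\\\Delta&0\end{bmatrix}$. The lower right blocks of $\phi(A)$ and $\phi(B)$ are $\phi(S)$ and $\phi(\Delta)$. Hence

$$\gamma:=\|\phi(S)-\phi(\Delta)\|\le\sqrt{2m\delta}/\theta.$$

Put $\tau=\sqrt{K\eta m\delta}$. Since $\sqrt\delta\le\eta^{3K}$,

$$\sqrt\delta\,\gamma\le h_k^{-\frac12}\gamma\le\sqrt{2m\delta}\,\sqrt\delta\,\eta^{2-3k}\le\tau. \tag{4.15}$$

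*Step 4: the cost of one scale.* Multiply (4.12) by $\phi(S)$ on both sides and take traces. This gives

$$h_k\|V_k'Z\phi(S)\|^2\le\mathrm{tr}\big((I-S^2)\phi(S)^2\big)\le4\theta\|\phi(S)\|^2.$$

Since $\theta/h_k=\eta\delta$, (4.14) yields $\|V_k'Z\phi(S)\|\le16\tau$. Then, by (4.15),

$$\|V_k'Z\phi(\Delta)\|\le16\tau+h_k^{-\frac12}\gamma\le17\tau.$$

On the other hand, $\Delta\phi(\Delta)$ is diagonal. By (4.11), (4.14) and (4.15),

$$\begin{aligned}\|V_k'\Delta\phi(\Delta)\|&\ge\sqrt{c_k/n}\,(1-2\theta)\big(\|\phi(S)\|-\gamma\big)\\&\ge\sqrt{c_k(m-t_k)/n}-\sqrt\delta\,\big(2\theta\sqrt m+4\sqrt{K\eta m}+\gamma\big)\\&\ge\sqrt{c_k(m-t_k)/n}-7\tau.\end{aligned}$$

As $\|\phi(\Delta)\|_{\rm op}\le1$, we conclude that

$$\|V_k'E\|\ge\|V_k'E\phi(\Delta)\|\ge\sqrt{c_k(m-t_k)/n}-24\tau. \tag{4.16}$$

*Step 5: summation.* Let $b=m(m-1)/(2n)$. Since $c_k-1\le(m-1)/K$,

$$\sum_{k=1}^K\frac{c_k(m-t_k)}n=\frac{m(m-1)-\sum_kc_k(c_k-1)}{2n}\ge\Big(1-\frac1K\Big)b.$$

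Also $m\delta\le4b$, so that $\sqrt K\,\tau=\sqrt{m\delta}/K\le2\sqrt b/K$. From (4.10), (4.16) and the triangle inequality in $\mathbb R^K$,

$$\sqrt{1+2\delta}\,\|E\|\ge\|V'E\|\ge\Big(1-\frac{49}K\Big)\sqrt b.$$

Since $\delta\le1/K$, this implies $\|E\|^2\ge(1-100/K)\,b$. □

*Proof of Theorem 1.* In i), the lower bound is Proposition 3 and the factor $n/m$ is Proposition 1. For the factor 2, take $r<k\le N$, $j=k-r$ and $\ell=r+\lceil j/2\rceil$. Then $\ell\le k$, $\ell-r\ge j/2$ and $n-\ell\ge m-(j+1)/2$. By (3.8),

$$u_k\le\frac{2(\ell-r)(n-\ell)}{\ell n}\le2L_N,$$

and Proposition 2 applies.

For ii), we have $L_n\ge\lfloor m^2/4\rfloor/n^2\ge m(m-1)/(4n^2)$. The first expression in (3.8) is at most $m(m-1)/(2n(r+1))$. The second is at most $m(m-1)/n^2$, because $j/k\le m/n$. For $r=0$ and $r=n-2$, Proposition 3 with $k=r+1$ gives equality.

For iii), use i) and the identity

$$\Big(1-\frac rk\Big)\Big(1-\frac kn\Big)=(1-\sqrt\rho)^2-\frac{(k-\sqrt{nr})^2}{kn}.$$

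It shows that $\omega(n,r)\le(1-\sqrt\rho)^2/(1-\rho)$. With $k=\lceil\sqrt{nr}\rceil$, it shows that $\omega(n,r)\ge(1-\sqrt\rho)^2-1/n\ge1-2\sqrt\rho$.

Part iv) is Proposition 4. □

## 5 Reformulation and limits of alternating descent

The algorithm in [9, Section 5] proceeds as follows. Given $\hat\Sigma_{(k)}$, it solves

$$\min_{D,C_1,C_2}\left\{\mathrm{tr}\big(\Sigma+\hat\Sigma_{(k)}+D-2C_1-2C_2\big)\ \Big|\ \begin{bmatrix}\Sigma&C_1&C_2\\C_1'&D&0\\C_2'&0&\hat\Sigma_{(k)}\end{bmatrix}\ge0,\ D\text{ diagonal}\right\}. \tag{5.17}$$

It then sets $D_{(k+1)}=D$ and takes $\hat\Sigma_{(k+1)}$ to be the rank-$r$ spectral truncation of $\Sigma-C_1D^\dagger C_1'$. We use the pseudo-inverse $D^\dagger$ to cover singular $D$, and we allow any choice among minimizers. As in [9, Example 1], the *standard start* is the rank-$r$ spectral truncation of $\Sigma$.

We first identify this scheme as the proximal point method for

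$$\psi_\Sigma(G):=J_0(\Sigma-GG'),\qquad GG'\le\Sigma.$$

LEMMA 5.1. *If $\hat\Sigma_{(k)}=FF'$ with $F\in\mathbb R^{n\times r}$, then $\hat\Sigma_{(k+1)}=GG'$ for some $G$ which attains the minimum in* (2.5).

*Proof.* Let $\Phi$ be the value of (2.5). Every factorization $\Sigma=ZZ'+GG'$ gives a feasible point $C_1=ZD^{\frac12}$, $C_2=GF'$ of (5.17), with cost $\|Z-D^{\frac12}\|^2+\|G-F\|^2$. By (2.3), the value of (5.17) is at most $\Phi$.

Now take a minimizer of (5.17), and put $Z=C_1(D^{\frac12})^\dagger$ and $G=C_2(F')^\dagger$. The matrix inequality implies that $C_1=ZD^{\frac12}$, that $C_2=GF'$, and that the Schur complement $Q=\Sigma-ZZ'-GG'$ is nonnegative. Hence

$$\begin{aligned}\|G-F\|^2+\|Z-D^{\frac12}\|^2+\mathrm{tr}(Q)&\le\Phi\le\|G-F\|^2+\psi_\Sigma(G)\\&\le\|G-F\|^2+\|Z-D^{\frac12}\|^2+(1-1/n)\,\mathrm{tr}(Q).\end{aligned}$$

The last step uses (2.4) and $\omega(n,0)=1-1/n$. Thus $Q=0$ and equality holds throughout. Finally, $\Sigma-C_1D^\dagger C_1'=GG'$ already has rank at most $r$, so truncation leaves it unchanged. □

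From any start with $\hat\Sigma_{(0)}\le\Sigma$, we can therefore write $\hat\Sigma_{(k)}=F_kF_k'\le\Sigma$, where

$$\psi_\Sigma(F_{k+1})+\|F_{k+1}-F_k\|^2\le\psi_\Sigma(F_k), \tag{5.18a}$$

$$d^2(\Sigma,\hat\Sigma_{(k)}+D)\ge\psi_\Sigma(F_{k+1})\quad\text{for all diagonal }D\ge0. \tag{5.18b}$$

PROPOSITION 5. *Let $1\le r\le n-3$. There is a nonempty open set of matrices $\Sigma>0$ for which every run from the standard start satisfies*

$$d^2(\Sigma,\hat\Sigma_{(k)}+D_{(k)})>\frac{m-2}{4n}\,\mathrm{tr}(\Sigma)\ge\frac{r+1}{4m}\,J_r(\Sigma)\quad\text{for all }k\ge1.$$

*Proof.* The second inequality follows from Theorem 1 ii). For the first, put $c=\lceil(m-1)/2\rceil$ and $\beta=1-c/(m-1)\le\frac12$. Since $\beta c\ge m(m-2)/(4(m-1))$, we can fix $\alpha\in(0,1)$ with

$$\psi_*:=\alpha\beta c>\frac{m-2}4.$$

Let $P_1$ be a flat projection of size $r+1$ and rank $r$, and $P_2$ one of size $m-1$ and rank $c$. Set

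$$\Sigma_*=\begin{bmatrix}P_1&0\\0&\alpha P_2\end{bmatrix},$$

so that $\mathrm{tr}(\Sigma_*)<n$. Partition the rows of $G\in\mathbb R^{n\times r}$ accordingly into $G_1,G_2$, and put $\xi(G)=r-\|G_1\|^2$.

*Step 1: lower bounds at $\Sigma_*$.* Let $GG'\le\Sigma_*$ and $\xi=\xi(G)$. Write $\psi_{\Sigma_*}(G)=\|Z-\Delta\|^2$ with $ZZ'=\Sigma_*-GG'$ and $\Delta$ diagonal. The blocks of $Z$ satisfy

$$\|Z_{11}\|^2+\|Z_{12}\|^2=\xi,\qquad\|Z_{21}\|^2+\|Z_{22}\|^2=\alpha c-\|G_2\|^2.$$

In particular, $\xi\ge0$. Since $Z_{11}=P_1Z_{11}$ and $Z_{22}=P_2Z_{22}$, (4.9) applies to both diagonal blocks and gives

$$\begin{aligned}\psi_{\Sigma_*}(G)&\ge\frac{\|Z_{11}\|^2}{r+1}+\beta\|Z_{22}\|^2+\|Z_{12}\|^2+\|Z_{21}\|^2\\&\ge\psi_*+\frac\xi{r+1}+\frac12\Big(\|Z_{12}\|^2+\|Z_{21}\|^2-\|G_2\|^2\Big).\end{aligned} \tag{5.19}$$

The $r$ singular values of $G_1$ are at most 1, so $G_1'G_1\ge(1-\xi)I$. Moreover, $-G_1G_2'=Z_{11}Z_{21}'+Z_{12}Z_{22}'$ and $\|Z_{22}\|_{\rm op}^2\le\alpha$. Therefore

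$$(1-\xi)\|G_2\|^2\le\big(\sqrt\xi\,\|Z_{21}\|+\sqrt\alpha\,\|Z_{12}\|\big)^2\le(\xi+\alpha)\big(\|Z_{12}\|^2+\|Z_{21}\|^2\big).$$

If $\xi=0$, then $Z_{12}=0$ and hence $G_2=0$. If $\xi\le\xi_0:=(1-\alpha)/2$, the last bracket in (5.19) is nonnegative, and so

$$\psi_{\Sigma_*}(G)\ge\psi_*+\frac{\xi(G)}{r+1}\quad\text{whenever }\xi(G)\le\xi_0. \tag{5.20}$$

*Step 2: nearby covariances.* Let $\Sigma_j\to\Sigma_*$. Since $\alpha<1$, the standard starts converge to $\mathrm{diag}(P_1,0)$. Their values of $\xi$ tend to 0, and their values of $\psi_{\Sigma_j}$ tend to $J_0(\mathrm{diag}(0,\alpha P_2))$. This limit is at most $\psi_*$, which is the sum of the squared off-diagonal entries of $\sqrt\alpha P_2$.

For each $j$, take any iterate $F^j$ of a run for $\Sigma_j$ with $\xi(F^j)\le\xi_0$, and let $G^j$ be its successor. Let $(F,G)$ be a limit point of these bounded pairs. By (5.18a) and continuity,

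$$\psi_{\Sigma_*}(G)+\|G-F\|^2\le\psi_{\Sigma_*}(F)\le\psi_*.$$

Then (5.20) forces $\psi_{\Sigma_*}(F)=\psi_*$ and $\xi(F)=0$. The lower block of $F$ thus vanishes, so $\|G-F\|\ge\|G_2\|$. Now (5.19) forces $\xi(G)=0$.

Suppose that runs for covariances arbitrarily near $\Sigma_*$ could leave the region $\xi\le\xi_0$. Taking $G^j$ to be the first iterate outside would give $\xi(G)\ge\xi_0$, a contradiction. Hence all runs for $\Sigma$ near $\Sigma_*$ stay in the region. The preceding paragraph then applies to arbitrary iterates, and shows that $\psi_\Sigma(F_k)\to\psi_*$ as $\Sigma\to\Sigma_*$, uniformly in $k$ and in the run. By (5.18b), the claim holds for all $\Sigma>0$ sufficiently near $\Sigma_*$. □

The descent never increases the error. If it is started from the output of the deflation instead, all its iterates retain the bound of Proposition 2.

**Example 1:** Take $n=50$ and $r=5$, the dimensions used in [9, Example 1]. Spectral truncation can leave a relative error of $0.9$. The maximum defining $L_{50}$ occurs at $k=16$, and Theorem 1 i) gives $0.467\le\omega(50,5)\le0.520$.

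**Example 2:** Suppose that $m=10$ linear relations are sought among $n=1000$ variables. Deflation has relative error below $4.6\times10^{-5}$ for every covariance, and no method can guarantee less than $2.5\times10^{-5}$. On the open set of Proposition 5, alternating descent from the standard start stays above $2\times10^{-3}$.
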